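\documentclass[oneside]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On Element SDD Approximability, Term by Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an $n$-by-$n$ symmetric positive semidefinite matrix whose null
space consists of the constant vectors. Avron, Shklarski, and Toledo showed
that moving the positive off-diagonal entries of $A$ to the diagonal gives a
diagonally dominant matrix $A_+$ with $\kappa(A,A_+)\le\sqrt n\,\kappa(A)$.
This note derives their full result by summing one scalar inequality. A
termwise comparison also shortens their analysis of an inapproximable
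triangular element.
\end{abstract}

\maketitle

\section{Introduction}

The preconditioners of Avron, Chen, Shklarski, and Toledo~\cite{ACST} replace
element matrices by symmetric diagonally dominant (\textsc{sdd}) matrices,
that is, symmetric matrices $B$ with $b_{ii}\ge\sum_{j\ne i}|b_{ij}|$ for
all~$i$. In~\cite{AST}, Avron, Shklarski, and Toledo exhibit an element that
has no good replacement, and they bound the quality of one inexpensive
replacement,~$A_+$. They attribute both results to~\cite{Shk}. We revisit the
example in Section~\ref{sec:triangle}. Our main purpose is a simpler proof of
the bound, \cite[Lemma~5]{AST}, which we give in Section~\ref{sec:heuristic}.
It rests on the observation that $x^TA_+x$ appears when the textbook estimate
$x^TAx\le\|A\|_\infty\,x^Tx$ is stopped halfway.

Matrices are real and $n$-by-$n$ with $n\ge2$. We write $\one$ for the
all-ones vector, $e_i$ for the $i$th unit vector, and
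$\|A\|_\infty=\max_i\sum_j|a_{ij}|$. We abbreviate symmetric positive
semidefinite to \textsc{spsd}.

\begin{defn}
Let $A$ and $B$ be nonzero \textsc{spsd} matrices with a common null space
$\mathbb S$. Their \emph{generalized condition number}
$\kappa(A,B)=\kappa(B,A)$ is the maximum of $x^TAx/x^TBx$ over
$x\notin\mathbb S$, divided by the minimum. The \emph{condition number} of $A$
is $\kappa(A)=\|A\|_2/\lambda$, where $\lambda$ is the least positive
eigenvalue of~$A$.
\end{defn}

Adding a vector of $\mathbb S$ to $x$ does not change the quotient, so it
suffices to consider $0\ne x\perp\mathbb S$. The extreme values of the quotient
are the extreme finite generalized eigenvalues of $(A,B)$, so the definition
agrees with the one in~\cite{AST}.

\section{Inapproximability of a Flat Triangle}\label{sec:triangle}

Some elements are far from every \textsc{sdd} matrix. The test vectors below
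are those of~\cite{AST}, up to scaling and the addition of constants. Written
as the coordinates of the nodes, they can be compared one edge at a time.

\begin{example}
(\cite{Shk}, \cite[Example~3]{AST}) Let $\epsilon>0$. The linear element on the
nodes $(0,0)$, $(1,0)$, $(1/2,\epsilon)$ has the matrix
\[
A=\frac1{2\epsilon}
\begin{bmatrix}
\frac14+\epsilon^2&\frac14-\epsilon^2&-\frac12\\[2pt]
\frac14-\epsilon^2&\frac14+\epsilon^2&-\frac12\\[2pt]
-\frac12&-\frac12&1
\end{bmatrix},
\]
with null space $\spn\{\one\}$. We claim that
$\kappa(A,B)\ge\epsilon^{-2}/4$ for every \textsc{sdd} matrix $B$ with this
null space.

The coordinate vectors $p=(0,1,1/2)^T$ and $q=(0,0,\epsilon)^T$ satisfy
$p^TAp=q^TAq=\epsilon/2$, the area of the triangle. Diagonal dominance and
$B\one=0$ force $b_{ij}\le0$ for $i\ne j$, so
$x^TBx=\sum_{i<j}|b_{ij}|(x_i-x_j)^2$. Every edge has slope at most $2\epsilon$
in absolute value: $|q_i-q_j|\le2\epsilon|p_i-p_j|$. Hence
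$q^TBq\le4\epsilon^2\,p^TBp$, and the claim follows.
\end{example}

For $\epsilon\le1/2$ the bound is attained. If $B$ is the Laplacian of the path
through the nodes $1,3,2$, then $(1,-1,0)^T$ and $(1,1,-2)^T$ are generalized
eigenvectors of $(A,B)$ with eigenvalues $\epsilon$ and $1/(4\epsilon)$. The
strict inequality in the last line of \cite[Example~3]{AST} should therefore be
read as the weak one announced earlier in that example.

\section{A Termwise Analysis of the Heuristic}\label{sec:heuristic}

We turn to the approximation $A_+$ and to the main result.

\begin{defn}
(\cite{ACST}) For an \textsc{spsd} matrix $A$, the \textsc{sdd} matrix $A_+$
has off-diagonal entries $\min(a_{ij},0)$, and its diagonal is determined by
$A_+\one=0$.
\end{defn}

\begin{lem}\label{lem:main}
\textup{(\cite{Shk}, \cite[Lemma~5]{AST})} Suppose that $A$ is \textsc{spsd}
of order $n$ and that $\nul(A)=\spn\{\one\}$. Then $A_+$ has the same null
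space, and
\[
\kappa(A,A_+)\le\sqrt n\,\kappa(A).
\]
If $\|A\|_\infty\le c\,a_{ii}$ for some $c$ and some index $i$, then also
$\kappa(A,A_+)\le c\,\kappa(A)$.
\end{lem}

\begin{proof}
Since $a_{ii}\ge0$ and $A\one=0$, the entry $(A_+)_{ii}$ is the sum of the
nonnegative entries in row $i$ of $A$. By symmetry,
\[
x^TA_+x=\sum_{a_{ij}<0}a_{ij}x_ix_j
       +\sum_{a_{ij}\ge0}a_{ij}\,\frac{x_i^2+x_j^2}{2}\;,
\]
where the sums run over ordered pairs $(i,j)$, including those with $i=j$. The
$(i,j)$ term is one of the two sides of the inequality
\begin{equation}\label{eq:scalar}
a_{ij}x_ix_j\le|a_{ij}|\,\frac{x_i^2+x_j^2}{2}\;.
\end{equation}
So $x^TA_+x$ lies between the sum of the left sides and the sum of the right
sides:
\begin{equation}\label{eq:chain}
x^TAx\;\le\;x^TA_+x\;\le\;\sum_{i,j}|a_{ij}|\,x_i^2\;\le\;\|A\|_\infty\,x^Tx\;.
\end{equation}
The first inequality and $A_+\one=0$ show that $A_+$ is \textsc{spsd} with null
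space $\spn\{\one\}$. For $0\ne x\perp\one$ we have $x^Tx\le x^TAx/\lambda$,
where $\lambda$ is the least positive eigenvalue of $A$. Thus $x^TA_+x/x^TAx$
lies between $1$ and $\|A\|_\infty/\lambda$, and
\[
\kappa(A,A_+)\le\|A\|_\infty/\lambda\;.
\]
Finally, row $i$ of $A$ has Euclidean length $\|Ae_i\|_2\le\|A\|_2$. This gives
$\|A\|_\infty\le\sqrt n\,\|A\|_2$ by Cauchy--Schwarz, and
$\|A\|_\infty\le c\,a_{ii}\le c\,\|A\|_2$ under the additional hypothesis.
Dividing by $\lambda$ yields both bounds.
\end{proof}

The only earlier proof that we have seen is the one in~\cite{AST}. It also
passes through the estimates $x^TAx\le x^TA_+x$ and $\|A_+\|_2\le\|A\|_\infty$,
and we conclude from them in the same way, but it needs a separate argument for
each. For the first, it introduces $A_-=A_+-A$, checks that this matrix is
\textsc{sdd}, and uses the semidefiniteness of \textsc{sdd} matrices. For the
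second, it proves that $A$ and $A_+$ have equal absolute row sums and quotes
the inequality $\|M\|_2^2\le\|M\|_1\|M\|_\infty$. Summing~\eqref{eq:scalar}
replaces all of these steps.

The ingredients are classical. Moving positive entries to the diagonal is the
diagonally compensated reduction of Axelsson and Kolotilina~\cite{AK}. Deleting
a symmetric pair of entries of either sign, and adding their absolute values to
the diagonal, cannot decrease a quadratic form. Compensation of this kind
underlies the incomplete factorization of Ajiz and Jennings~\cite{AJ} and the
$\ell_1$ smoothers of~\cite{BFKY}, and Vassilevski~\cite{Vas} applies such
rank-one steps in sequence to reach a diagonal or block-diagonal matrix. What
we add is the remark that $A_+$ lies on the way from $A$ to a diagonal matrix,
so that the same inequality bounds it from both sides.

We close with an example in which \eqref{eq:chain} shows that the order
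$\sqrt n$ in Lemma~\ref{lem:main} cannot be lowered, even when $\kappa(A)=5$.

\begin{example}
Let $m\ge2$, $n=2m+2$, and $\delta=1/\sqrt m$. Set
\[
w=(1,-1,\underbrace{\delta,\dots,\delta}_{m},
\underbrace{-\delta,\dots,-\delta}_{m})^T,
\qquad
A=I-\tfrac1n\one\one^T+ww^T .
\]
Since $w\perp\one$ and $w^Tw=4$, the matrix $A$ is \textsc{spsd} with null
space $\spn\{\one\}$, and $\kappa(A)=5$. We test the quotient $x^TA_+x/x^TAx$
on two vectors.

For $x=e_1$ it is at least $(1+\sqrt m)/2$, because $a_{11}\le2$ and
$(A_+)_{11}\ge\sum_{w_j<0}|w_j|=1+\sqrt m$. The vector $x=e_3-e_4$ is
orthogonal to $\one$ and to $w$, so $x^TAx=2$. Rows $3$ and $4$ of $A$ each have
absolute sum at most $2+\delta\|w\|_1=4+2\delta\le6$. By~\eqref{eq:chain},
$x^TA_+x\le12$, and the quotient is at most~$6$. Consequently
\[
\kappa(A,A_+)\ge\frac{1+\sqrt m}{12}\ge\frac{\sqrt{n/2}}{12}
\ge\frac{\sqrt n}{17}\;.
\]
\end{example}

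\end{document}
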